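\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Xg}{\mathcal{X}_g^*}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proximal Cutting Planes for Stochastic Simple Bilevel Optimization:\\ Optimal Lower-level Complexity with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

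\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a smooth non-convex function over the solution set of a stochastic convex problem. The best known guarantees use $\tO(\epsilon^{-3})$ queries to lower-level samples, or $\tO(n+\sqrt n\,\epsilon^{-2})$ for a sum of $n$ losses. The convex lower level is thus charged at the rates of non-convex optimization. We show that this is unnecessary when each lower-level loss is convex and smooth. Our projection-free method reaches Frank-Wolfe gap $\epsilon_f$ and lower-level error $\epsilon_g$ with $\tO(\epsilon_g^{-2}+\epsilon_f^{-1}\epsilon_g^{-1})$ lower-level queries, and with $\tO(n+\epsilon_f^{-1}\epsilon_g^{-1})$ in the finite-sum setting. Its upper-level cost is that of single-level optimization. We also prove lower bounds for all randomized algorithms. Up to logarithms, they match the lower-level cost in every parameter in the stochastic setting, and for $n\gtrsim1/\epsilon_g$ in the finite-sum setting. The main tool is a cutting plane that touches each sample loss at its own proximal point. An energy inequality shows that this plane can be maintained with polylogarithmically many queries per step on average.
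\end{abstract}

\section{Introduction}

Simple bilevel optimization selects, among the minimizers of one objective, a point that is good for a second objective. It models lifelong learning, where a new task must be fitted without forgetting an old one. It also models the choice of a fair or sparse predictor among those that fit the data. In these applications the objectives are averages over data, which leads to the \emph{stochastic simple bilevel problem}
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x)=\E[\tf(x,\theta)]\qquad\text{s.t.}\qquad x\in\Xg:=\argmin_{z\in\Z}\ g(z)=\E[\tg(z,\xi)].
\end{equation}
Here $\Z$ is compact and convex, $g$ is convex, and $f$ is smooth but may be non-convex. In the finite-sum version, $\theta$ and $\xi$ are uniform on $n_f$ and $n_g$ values.

The set $\Xg$ is not given explicitly. Jiang et al.\ \cite{JAMY} replace it at each step by the intersection of $\Z$ with a halfspace, obtained from the tangent plane of $g$ at the iterate. With exact gradients, their method CG-BiO takes $\bO(\epsilon_f^{-2}+\epsilon_f^{-1}\epsilon_g^{-1})$ steps. Cao et al.\ \cite{CJAYM} estimate the same plane from samples by variance reduction. Writing $\epsilon=\min\{\epsilon_f,\epsilon_g\}$, they need $\tO(\epsilon^{-3})$ queries at each level, or $\tO(n+\sqrt n\,\epsilon^{-2})$ for finite sums.

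These rates are familiar from single-level non-convex optimization \cite{FLLZ,YSC,ACD}, so they are expected at the upper level. The lower level, however, can be solved on its own with $\bO(\epsilon_g^{-2})$ samples. The rest of its cost is spent on staying near $\Xg$ while the iterate moves. We ask how much this really costs. In the language of lifelong learning: once the old task is solved, how many old examples must be replayed to learn a new one?

We answer this question for convex sample losses, which covers both motivating examples of \cite{CJAYM}. The answer is $\tilde\Theta(1/(\epsilon_f\epsilon_g))$. This number does not grow with the noise level, the number of old examples or the dimension.

\begin{table}[h]
\centering\small
\caption{Query complexity with a non-convex upper level and convex lower-level losses. Here $\epsilon=\min\{\epsilon_f,\epsilon_g\}$, $n_f=n_g=n$, and $\mathcal H$ is a halfspace. The finite-sum lower bound is for $n\gtrsim 1/\epsilon_g$.}
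\begin{tabular}{lllll}
\toprule
Method & Type & Upper level & Lower level & Linear oracle\\
\midrule
SBCGI \cite{CJAYM} & Stochastic & $\tO(\epsilon^{-3})$ & $\tO(\epsilon^{-3})$ & $\Z\cap\mathcal H$\\
\textbf{Algorithm \ref{alg:main}} & Stochastic & $\tO(\epsilon_f^{-3})$ & $\tilde\Theta(\epsilon_g^{-2}+\epsilon_f^{-1}\epsilon_g^{-1})$ & $\Z$\\
\midrule
SBCGF \cite{CJAYM} & Finite-sum & $\tO(n+\sqrt n\,\epsilon^{-2})$ & $\tO(n+\sqrt n\,\epsilon^{-2})$ & $\Z\cap\mathcal H$\\
\textbf{Algorithm \ref{alg:main}} & Finite-sum & $\tO(n+\sqrt n\,\epsilon_f^{-2})$ & $\tilde\Theta(n+\epsilon_f^{-1}\epsilon_g^{-1})$ & $\Z$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We introduce a Stochastic Bilevel Conditional Gradient method with Proximal cuts (SBCGP). After its starting point, it does not estimate the gradient of $g$ at its iterates. It averages tangent planes of the sample losses, each taken at a different point. The points are chosen so that every change in the slopes of these planes lowers a potential function. This bounds the total variance that the estimator has to overcome.

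\begin{itemize}
\item (Stochastic setting) SBCGP returns an $(\epsilon_f,\epsilon_g)$-optimal point with high probability after $\tO(\epsilon_g^{-2}+\epsilon_f^{-1}\epsilon_g^{-1})$ lower-level queries. When $\epsilon_g\le\epsilon_f$, this is the cost of solving the lower level alone.
\item (Finite-sum setting) It uses $\tO(n_g+\epsilon_f^{-1}\epsilon_g^{-1})$ lower-level queries, with no factor $\sqrt{n_g}$.
\item (Lower bounds) The term $\epsilon_f^{-1}\epsilon_g^{-1}$ is necessary. This holds even if upper-level gradients are exact, all lower-level losses share their minimizers, and samples may be reused.
\end{itemize}

When both levels are noisy and $\epsilon_f=\epsilon_g$, the upper level still costs $\tO(\epsilon^{-3})$. The total cost improves when $\epsilon_g\ll\epsilon_f$ or when upper-level gradients are cheap. With exact upper-level gradients it falls from $\tO(\epsilon^{-3})$ to $\tO(\epsilon^{-2})$.

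\subsection{Related work}

\noindent\textbf{Simple bilevel with a non-convex upper level.} The closest works are \cite{JAMY,CJAYM}. We take from them the optimality criterion, the conditional gradient step on a cut set, and the shift of a random cut by its error bound. The results of \cite{CJAYM} need only the average $g$ to be convex, and smoothness only on $\Z$. Our assumptions are stronger in these respects and weaker on the noise. Giang-Tran et al.\ \cite{GSH} use linear minimization over $\Z$ alone, at slower rates. Merchav and Sabach \cite{MS} treat deterministic composite problems without compactness. The papers \cite{CJYM,ACMY,CSPC} allow a non-convex lower level. They use a gradient-based criterion, so their bounds are not comparable with ours.

\medskip\noindent\textbf{Variance reduction.} Several of our ingredients are known. Bounding gradient differences by suboptimality is the basis of SVRG-type analyses \cite{XZ}. Nested and binary-tree gradient estimators appear in \cite{ZXG,AFKT}. Components are evaluated at individual points in \cite{Def,LZ18} and in incremental bundle methods \cite{ES}. In particular, our proximal step resembles that of Point-SAGA \cite{Def}. What is new is the coupling of these points to the tree, and the resulting variance bound (Lemma \ref{lem:energy}). It holds along every path that respects the cuts, so a non-convex objective may drive the path.

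\medskip\noindent\textbf{Lower bounds.} Our hard instance reveals its coordinates one at a time, following \cite{CDHS,ACD}. Its links alternate between the two oracles, and it must exclude a small Frank-Wolfe gap at slightly infeasible points too.

\section{Preliminaries}

\subsection{Motivating examples}

\noindent\textit{Example 1: Selection among predictors.} Let $\tg$ be the squared or logistic loss of a linear predictor with bounded features. Let $f$ be a validation loss, a smooth non-convex sparsity penalty or a fairness measure \cite{JAMY}. Each lower-level loss is convex and smooth on $\R^d$. If $f$ is a penalty, all data access takes place at the lower level.

\smallskip\noindent\textit{Example 2: Continual dictionary learning.} In \cite{CJAYM}, $f$ is the non-convex reconstruction error on new data. The lower-level loss is the squared error on one old example whose code is fixed, which is a convex quadratic in the dictionary. A lower-level query is a replay of one old example.

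\subsection{Assumptions and definitions}

Norms on $\R^d$ are Euclidean.

\begin{assumption}\label{as:Z}
The set $\Z$ is compact and convex, has diameter at most $D$, and has a linear minimization oracle (LMO).
\end{assumption}

\begin{assumption}\label{as:f}
Each $\nabla\tf(\cdot,\theta)$ is $L_f$-Lipschitz on $\Z$, and $\max_\Z f-\min_\Z f\le\Delta$. In the stochastic setting, $\E\|\nabla\tf(x,\theta)-\nabla f(x)\|^2\le\sigma_f^2$ on $\Z$.
\end{assumption}

\begin{assumption}\label{as:g}
Each $\tg(\cdot,\xi)$ is convex on $\R^d$ with $L_g$-Lipschitz gradient. In the stochastic setting, $\E\|\nabla\tg(x_g^*,\xi)-\nabla g(x_g^*)\|^2\le\sigma_g^2$ at one point $x_g^*\in\Xg$.
\end{assumption}

A \emph{query} returns the value and gradient of one sample function at one point. The point lies in $\Z$ at the upper level and in $\R^d$ at the lower level. A sample may be queried repeatedly, and every query is counted. In the finite-sum setting the algorithm may choose the component. We write $g^*=\min_\Z g$ and $f^*=\min_{\Xg}f$.

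\begin{definition}[\cite{JAMY,CJAYM}]
Let $\G(x)=\max_{s\in\Xg}\ip{\nabla f(x)}{x-s}$ be the Frank-Wolfe gap. A point $x\in\Z$ is $(\epsilon_f,\epsilon_g)$-optimal if $\G(x)\le\epsilon_f$ and $g(x)-g^*\le\epsilon_g$.
\end{definition}

Put $\bar\Delta=\min\{\Delta,L_fD^2\}$. We assume that $\epsilon_f\le\bar\Delta$ and $\epsilon_g\le L_gD^2$. The cost of one accurate gradient at each level is measured by
\[
B_f=1+\sigma_f^2D^2/\epsilon_f^2,\qquad B_g=1+\sigma_g^2D^2/\epsilon_g^2
\]
in the stochastic setting, and by $B_f=n_f$, $B_g=n_g$ in the finite-sum setting. The notation $\tO$ hides polylogarithmic factors in $\Delta/\epsilon_f$, $L_fD^2/\epsilon_f$, $L_gD^2/\epsilon_g$ and the inverse failure probability. It hides no dependence on $d$.

\section{Algorithms}

From now on $\epsilon\in[\epsilon_g,2L_gD^2]$ denotes the accuracy of one run, and $x_0\in\Z$ satisfies $g(x_0)-g^*\le\epsilon/2$. A run has an integer horizon $T\ge1/\gamma$ and parameters
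\begin{equation}\label{eq:params}
\gamma=\frac{\epsilon}{100L_gD^2},\qquad K=\frac{\epsilon}{20},\qquad J=\lfloor\log_2T\rfloor+1,\qquad\lambda=\frac1{200JL_g},\qquad\alpha=\frac K{6J}.
\end{equation}
Its iterates have the form
\begin{equation}\label{eq:step}
x_{t+1}=(1-\gamma_t)x_t+\gamma_ts_t,\qquad s_t\in\Z,\quad 0\le\gamma_t\le\gamma,\quad 0\le t<T.
\end{equation}

\noindent\textbf{Cuts with individual contact points.} Given points $p_t(\xi)$, define the affine functions
\begin{equation}\label{eq:plane}
\ell_t(s,\xi)=\tg(p_t(\xi),\xi)+\ip{\nabla\tg(p_t(\xi),\xi)}{s-p_t(\xi)},\qquad\ell_t(s)=\E[\ell_t(s,\xi)].
\end{equation}
Expectations over $\xi$ are always taken with the iterates held fixed. Since every loss is convex, $\ell_t\le g$. Hence the halfspace $\{\ell_t\le g(x_0)\}$ contains $\Xg$, whatever the points are. The methods of \cite{JAMY,CJAYM} correspond to $p_t(\xi)=x_t$.

\medskip\noindent\textbf{Proximal contact points.} For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. The chain $t,t^-,(t^-)^-,\dots$ reaches $0$ in at most $J$ steps. Set $p_0(\xi)=x_0$ and $\lambda_t=(\nu(t)+1)\lambda$. Define $p_t=p_t(\xi)$ by
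\begin{equation}\label{eq:prox}
p_t+\lambda_t\nabla\tg(p_t,\xi)=p_{t^-}+\lambda_t\nabla\tg(p_{t^-},\xi)+x_t-x_{t^-}.
\end{equation}
This is a proximal step on one loss. Since $\lambda_tL_g\le1/200$, it has a unique solution, and fixed-point iteration converges to it geometrically. For a fresh sample we compute $p_t$ by following the chain up from $0$. No table of samples is stored.

\medskip\noindent\textbf{Estimating the plane.} We estimate $\ell_t$ by adding to the estimate of $\ell_{t^-}$ an estimate of the mean of
\[
\zeta_t(\xi)=\ell_t(\cdot,\xi)-\ell_{t^-}(\cdot,\xi).
\]
An affine function $a$ is treated as a vector with Euclidean norm $\|a\|_\circ=(a(x_0)^2+D^2\|\nabla a\|^2)^{1/2}$. The batch size adapts to the observed second moment, and each estimate has failure probability $\delta'$. Algorithm \ref{alg:cut} returns an estimate $\hat\ell_t$ of $\ell_t-g(x_0)$. The random set for the subproblem is
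\[
\hat{\mathcal X}_t=\{s\in\Z:\hat\ell_t(s)\le K\}.
\]

\begin{algorithm}[t]
\caption{Proximal cut at time $t$}\label{alg:cut}
\begin{algorithmic}[1]
\If{$t=0$}
\State Estimate $\nabla g(x_0)$ within $K/(2D)$, by Proposition \ref{prop:mean}(i) or a full pass; call the result $v_0$
\State $\hat\ell_0(s)=\ip{v_0}{s-x_0}$
\Else
\State For each fresh sample $\xi$, compute $p_t(\xi)$ and $p_{t^-}(\xi)$ within distance $\alpha/(8L_gD)$
\State Let $\tilde\zeta_t(\xi)$ be the difference of the tangent planes at the two computed points
\State Estimate $\E\tilde\zeta_t$ within $\alpha$ by Proposition \ref{prop:mean}(ii), with $b=2^{\nu(t)}\epsilon/25+\alpha$; call the result $\hat\zeta_t$
\State $\hat\ell_t=\hat\ell_{t^-}+\hat\zeta_t$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Conditional gradient with proximal cuts}

Algorithm \ref{alg:main} runs with $\epsilon=\epsilon_g$ and $T=T_1+T_2$. It uses each cut for $q$ steps of size $\eta$, where
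\begin{gather*}
T_1=\Big\lceil\frac1\gamma\log\Big(1+\frac{\Delta}{L_fD^2}\Big)\Big\rceil,\qquad T_2=\Big\lceil\frac{12\bar\Delta}{\gamma\epsilon_f}\Big\rceil,\\
\eta_0=\frac{\epsilon_f}{16L_fD^2},\qquad q=\lceil2\gamma/\eta_0\rceil,\qquad\eta=1-(1-\gamma)^{1/q}.
\end{gather*}
These choices give $\gamma/q\le\eta\le2\gamma/q\le\eta_0$ and $\gamma T=\tO(\bar\Delta/\epsilon_f)$. The $q$ steps combine into one step of the form \eqref{eq:step} with $\gamma_t=\gamma$. Given an estimate $v$ of the upper-level gradient, the subproblem asks for $s\in\Z$ with
\begin{equation}\label{eq:sub}
\hat\ell_t(s)\le2K,\qquad\ip vs\le\min_{s'\in\hat{\mathcal X}_t}\ip v{s'}+\epsilon_f/4.
\end{equation}

\begin{algorithm}[t]
\caption{SBCGP}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracies $\epsilon_f,\epsilon_g$ and failure probability $\delta$
\State \textbf{Initialization:} find $x_0\in\Z$ with $g(x_0)-g^*\le\epsilon_g/2$ (Lemma \ref{lem:init})
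\For{$t=0,\dots,T-1$}
\State Compute $\hat\ell_t$ by Algorithm \ref{alg:cut} and set $z=x_t$
\For{$i=1,\dots,q$}
\State Obtain $v$ with $\|v-\nabla f(z)\|\le\epsilon_f/(8D)$ (Lemma \ref{lem:spider})
\State Find $s\in\Z$ satisfying \eqref{eq:sub} (Lemma \ref{lem:lmo})
\State \textbf{if} $\ip v{z-s}\le\epsilon_f/2$ \textbf{then return} $z$
\State $z\leftarrow(1-\eta)z+\eta s$
\EndFor
\State $x_{t+1}=z$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
\end{algorithm}

The estimate $v$ is the SPIDER estimator \cite{FLLZ}. Problem \eqref{eq:sub} is solved with the LMO of $\Z$ by the usual bisection on a multiplier. For the initialization one could use a convex solver such as conditional gradient sliding \cite{LZ16}. We reuse Algorithm \ref{alg:cut} instead, which keeps the analysis self-contained.

\section{Convergence analysis}

We first control the error and the cost of the cuts. We then state the complexity results for the two settings. All proofs are in the appendix.

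\subsection{Variance and high probability bounds for the cuts}

The cost of Algorithm \ref{alg:cut} at time $t$ is governed by
\[
V_t=\E\|\nabla\tg(p_t(\xi),\xi)-\nabla\tg(p_{t^-}(\xi),\xi)\|^2.
\]
Smoothness alone gives $V_t\le4^{\nu(t)}(L_g\gamma D)^2$, which is too weak for our purpose. The next lemma is the core of the paper. It involves no sampling and does not mention $f$.

\begin{lemma}\label{lem:energy}
Let $x_0,\dots,x_\tau$, with $\tau\le T$, follow \eqref{eq:step}. Suppose that $g(x_0)-g^*\le\epsilon/2$, and that $\ell_t(s_t)\le g^*+3\epsilon/4$ for all $t<\tau$. Then
\[
\max_{t\le\tau}\ g(x_t)-g^*\le\epsilon\qquad\text{and}\qquad\sum_{t=1}^{\tau}V_t\le400JL_g\epsilon(1+\gamma T).
\]
\end{lemma}

The right-hand side of the second bound is $\bO(JT(L_g\gamma D)^2)$. So an increment that spans $2^\nu$ steps has, on average, a second moment proportional to $2^\nu$ rather than $4^\nu$. It needs about $2^\nu$ samples and occurs once in about $2^\nu$ steps. This gives the following result.

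\begin{lemma}\label{lem:cut}
Let $g(x_0)-g^*\le\epsilon/2$, and let the iterates follow \eqref{eq:step} with $s_t,\gamma_t$ chosen adaptively. With probability at least $1-(T+1)\delta'$, both of the following hold.
\begin{enumerate}
\item[(i)] Every computed cut satisfies $|\hat\ell_t-\ell_t+g(x_0)|\le K$ on $\Z$. In particular, $\Xg\subseteq\hat{\mathcal X}_t$.
\item[(ii)] If $\hat\ell_t(s_t)\le2K$ at every step, then the hypotheses of Lemma \ref{lem:energy} hold, and all the cuts together use $\tO(B_g+T)$ queries.
\end{enumerate}
In this lemma $\tO$ also hides powers of $\log T$.
\end{lemma}

\subsection{Complexity results for the stochastic setting}

\begin{theorem}[Stochastic setting, upper bound]\label{thm:stoch}
Under Assumptions \ref{as:Z}--\ref{as:g}, with probability at least $1-\delta$, SBCGP returns an $(\epsilon_f,\epsilon_g)$-optimal point using
\begin{align*}
&\tO\Big(\frac{\sigma_g^2D^2}{\epsilon_g^2}+\frac{\bar\Delta L_gD^2}{\epsilon_f\epsilon_g}\Big)&&\text{lower-level queries,}\\
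&\tO\Big(\frac{\sigma_f^2D^2}{\epsilon_f^2}+\frac{\bar\Delta L_fD^2}{\epsilon_f^2}\Big(1+\frac{\sigma_fD}{\epsilon_f}\Big)\Big)&&\text{upper-level queries,}\\
&\tO\Big(\frac{\bar\Delta L_fD^2}{\epsilon_f^2}+\frac{\bar\Delta L_gD^2}{\epsilon_f\epsilon_g}\Big)&&\text{calls to the LMO of }\Z.
\end{align*}
\end{theorem}

The upper-level rate is that of single-level stochastic Frank-Wolfe \cite{YSC}. The LMO rate is that of the deterministic method CG-BiO. The lower-level count cannot be improved beyond logarithms.

To state this precisely, fix the problem parameters. Say that a randomized algorithm has \emph{budget} $(Q_f,Q_g)$ if, on every instance in every dimension, it makes at most $Q_f$ upper-level and $Q_g$ lower-level queries, and returns an $(\epsilon_f,\epsilon_g)$-optimal point with probability at least $2/3$. It knows $\Z$ and may use unlimited computation.

\begin{theorem}[Stochastic setting, lower bound]\label{thm:lb}
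There is an absolute constant $\kappa>0$ with the following property. If $\epsilon_f\le\kappa\bar\Delta$ and $\epsilon_g\le\kappa L_gD^2$, then every algorithm with a finite budget $(Q_f,Q_g)$ satisfies
\[
Q_g\ge\kappa\Big(\frac{\sigma_g^2D^2}{\epsilon_g^2}+\frac{\bar\Delta L_gD^2}{\epsilon_f\epsilon_g}\Big).
\]
This holds even for $\sigma_f=0$, and however large $Q_f$ is.
\end{theorem}

\begin{remark}
Suppose that $g$ has a H\"olderian error bound of order $r\ge1$. By \cite[Proposition 1]{JAMY}, choosing $\epsilon_g$ of order $\epsilon_f^r$ gives the two-sided guarantee $|\G|\le\epsilon_f$. Theorem \ref{thm:stoch} then gives $\tO(\epsilon_f^{-3}+\epsilon_f^{-2r})$ queries in total, against $\tO(\epsilon_f^{-3r})$ for SBCGI.
\end{remark}

\subsection{Complexity results for the finite-sum setting}

\begin{theorem}[Finite-sum setting, upper bound]\label{thm:fs}
Under Assumptions \ref{as:Z}--\ref{as:g}, with probability at least $1-\delta$, SBCGP returns an $(\epsilon_f,\epsilon_g)$-optimal point using
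\[
\tO\Big(n_g+\frac{\bar\Delta L_gD^2}{\epsilon_f\epsilon_g}\Big)\ \text{lower-level queries and}\quad\tO\Big(n_f+\frac{\sqrt{n_f}\,\bar\Delta L_fD^2}{\epsilon_f^2}\Big)\ \text{upper-level queries.}
\]
The number of LMO calls is as in Theorem \ref{thm:stoch}.
\end{theorem}

\begin{theorem}[Finite-sum setting, lower bound]\label{thm:fslb}
For $\epsilon_f,\epsilon_g$ as in Theorem \ref{thm:lb}, every finite-sum algorithm with a finite budget satisfies
\[
Q_g\ge\kappa\Big(n_g+\frac{\bar\Delta}{\epsilon_f}\min\Big\{n_g,\frac{L_gD^2}{\epsilon_g}\Big\}\Big),
\]
even for $n_f=1$.
\end{theorem}

The two bounds match up to logarithms when $n_g\ge L_gD^2/\epsilon_g$. We do not claim optimality for smaller $n_g$.

\begin{remark}
The lower bounds of \cite{FLLZ,ACD} concern the gradient at the output point, so they do not conflict with these results. SBCGP bounds $\G$ through a valid cut, whose slope need not be within $\bO(\epsilon_g/D)$ of that gradient. Also, our constants and logarithmic factors are not optimized, and we make no empirical claims.
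\end{remark}

\appendix
\section*{Appendix}

\section{Supporting lemmas}

We drop the argument $\xi$ when it is clear. Sums over $j$ run over $0\le j<J$. Define
\[
[t]_j=2^j\lfloor t/2^j\rfloor,\qquad h(p)=\tg(p,\xi)-\ell_0(p,\xi),\qquad y_t=\nabla h(p_t),\qquad e_t=g(x_t)-g^*.
\]
The function $h$ is convex with $L_g$-Lipschitz gradient, and $h(x_0)=0$, $\nabla h(x_0)=0$. Moreover $V_t=\E\|y_t-y_{t^-}\|^2$. We often use the identity $J\lambda L_g=1/200$.

Any convex $\varphi$ on $\R^d$ with $L_g$-Lipschitz gradient satisfies
\[
\|\nabla\varphi(x)-\nabla\varphi(z)\|^2\le2L_g\big(\varphi(x)-\varphi(z)-\ip{\nabla\varphi(z)}{x-z}\big).
\]
Apply this to each loss at $z=x_g^*\in\Xg$, and use $\ip{\nabla g(x_g^*)}{x-x_g^*}\ge0$. As in \cite{XZ}, we get
\begin{equation}\label{eq:svrg}
\E\|\nabla\tg(x,\xi)-\nabla\tg(x_g^*,\xi)\|^2\le2L_g(g(x)-g^*)\qquad\text{for }x\in\Z.
\end{equation}
By the triangle inequality in $L^2$,
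\begin{equation}\label{eq:gradh}
(\E\|\nabla h(x_t)\|^2)^{1/2}\le\sqrt{2L_ge_t}+\sqrt{2L_ge_0}.
\end{equation}

\subsection{The contact points}

\begin{lemma}\label{lem:points}
For every $\xi$ and $1\le t\le T$:
\begin{enumerate}
\item[(i)] $p_t=x_t-\lambda\sum_jy_{[t]_j}$, and this also holds for $t=0$;
\item[(ii)] $\|p_t-p_{t^-}\|\le\|x_t-x_{t^-}\|$ and $\|p_t-x_0\|\le2D$;
\item[(iii)] $\bO(J^2)$ queries suffice to compute $p_t$ and $p_{t^-}$ within distance $\alpha/(8L_gD)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity holds at $t=0$ because $y_0=0$. For $j\le\nu(t)$ we have $[t]_j=t$ and $[t^-]_j=t^-$. For $j>\nu(t)$ we have $[t]_j=[t^-]_j$. Hence
\[
\lambda\sum_jy_{[t]_j}-\lambda\sum_jy_{[t^-]_j}=\lambda_t(y_t-y_{t^-}).
\]
By \eqref{eq:prox}, the right-hand side equals $(x_t-p_t)-(x_{t^-}-p_{t^-})$. Induction gives the claim.

(ii) Let $A_t(p)=p+\lambda_t\nabla\tg(p,\xi)$. Monotonicity and Lipschitz continuity of the gradient give
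\begin{equation}\label{eq:At}
\|p-p'\|\le\|A_t(p)-A_t(p')\|\le2\|p-p'\|.
\end{equation}
The first claim follows since $A_t(p_t)-A_t(p_{t^-})=x_t-x_{t^-}$. For the second, let $R=\max_{i\le t}\|p_i-x_0\|$. Then $\|y_i\|\le L_gR$ for $i\le t$, so (i) gives $R\le D+R/200$.

(iii) Given an approximation $\tilde p_{t^-}$, put $b=A_t(\tilde p_{t^-})+x_t-x_{t^-}$. Let $\tilde p_t$ be the result of $k$ iterations of $p\mapsto b-\lambda_t\nabla\tg(p,\xi)$, started at $\tilde p_{t^-}$. This map contracts by the factor $1/200$. By \eqref{eq:At}, its fixed point is within $D$ of $\tilde p_{t^-}$ and within $2\|\tilde p_{t^-}-p_{t^-}\|$ of $p_t$. Thus
\[
\|\tilde p_t-p_t\|\le2\|\tilde p_{t^-}-p_{t^-}\|+200^{-k}D.
\]
Along a chain of length at most $J$, all errors are at most $2^J200^{-k}D$. Since $L_gD^2/\alpha=\bO(J/\gamma)=\bO(J2^J)$, it suffices to take $k=\bO(J)$.
\end{proof}

\subsection{Improvement in one step}

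For a tuple $u=(u^0,\dots,u^{J-1})$ of bounded $\R^d$-valued functions of $\xi$, define
\[
\Phi(x;u)=\ell_0(x)+\E\Big[h\Big(x-\lambda\sum_ju^j\Big)+\frac\lambda2\sum_j\|u^j\|^2\Big].
\]
Let $u_t=(y_{[t]_j})_j$. Our potential is $\Psi_t=\Phi(x_t;u_t)-g^*$. Note that $\Psi_0=e_0$.

\begin{lemma}\label{lem:onestep}
\begin{enumerate}
\item[(i)] For every $t$, $\Psi_t\ge e_t-(e_t+e_0)/100$.
\item[(ii)] If $e_0\le\epsilon/2$ and $e_i\le\epsilon$ for all $i\le t$, then
\[
\Psi_{t+1}+\frac\lambda2V_{t+1}\le(1-\gamma_t)\Psi_t+\gamma_t\Big(\ell_t(s_t)-g^*+\frac\epsilon{20}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By convexity of $h$, the integrand of $\Phi(x;u)$ is at least
\[
h(x)+\lambda\sum_j\Big(\tfrac12\|u^j\|^2-\ip{\nabla h(x)}{u^j}\Big)\ge h(x)-\frac{J\lambda}2\|\nabla h(x)\|^2.
\]
We have $\ell_0+\E h=g$. By \eqref{eq:gradh}, $\E\|\nabla h(x_t)\|^2\le4L_g(e_t+e_0)$. The claim follows.

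(ii) \emph{Height of the cut at the iterate.} Let $Y=\max_{i\le t}(\E\|y_i\|^2)^{1/2}$, which is finite by Lemma \ref{lem:points}(ii). By Lemma \ref{lem:points}(i),
\[
\|y_i\|\le\|\nabla h(x_i)\|+L_g\lambda\sum_j\|y_{[i]_j}\|.
\]
With \eqref{eq:gradh} this gives $Y\le(\sqrt2+1)\sqrt{L_g\epsilon}+Y/200$, so $Y^2\le6L_g\epsilon$. From \eqref{eq:plane}, $\ell_t(s)=\ell_0(s)+\E[h(p_t)+\ip{y_t}{s-p_t}]$. Since $x_t-p_t=\lambda\sum_ju_t^j$,
\begin{equation}\label{eq:height}
\ell_t(x_t)-g^*=\Psi_t+\lambda\sum_j\E\Big[\ip{y_t}{u_t^j}-\tfrac12\|u_t^j\|^2\Big]\ge\Psi_t-\tfrac32J\lambda Y^2\ge\Psi_t-\frac{9\epsilon}{200}.
\end{equation}

\emph{Moving $x$.} The function $\Phi(\cdot;u_t)$ has an $L_g$-Lipschitz gradient. Its gradient at $x_t$ is $\nabla\ell_0+\E y_t=\nabla\ell_t$. Also $L_g\gamma_t^2D^2/2\le\gamma_t\epsilon/200$. Together with \eqref{eq:height}, this gives
\begin{equation}\label{eq:xstep}
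\begin{aligned}
\Phi(x_{t+1};u_t)-g^*&\le\Psi_t+\gamma_t\big(\ell_t(s_t)-\ell_t(x_t)\big)+\gamma_t\epsilon/200\\
&\le(1-\gamma_t)\Psi_t+\gamma_t\big(\ell_t(s_t)-g^*+\epsilon/20\big).
\end{aligned}
\end{equation}

\emph{Moving $u$.} Write $r=t+1$. The tuples $u_t$ and $u_r$ differ only in the blocks $j\le\nu(r)$. In those blocks, $u_t^j=y_{r-2^j}$ and $u_r^j=y_r$. For fixed $\xi$, the integrand of $\Phi(x_r;u)$ is $\lambda$-strongly convex in $u$. Its partial gradient in block $j$ is
\[
\lambda\Big(u^j-\nabla h\Big(x_r-\lambda\sum_{j'}u^{j'}\Big)\Big).
\]
By Lemma \ref{lem:points}(i), at $u=u_r$ this equals $\lambda(u_r^j-y_r)$. It therefore vanishes in every block that changes. Strong convexity now yields
\begin{equation}\label{eq:ustep}
\Phi(x_r;u_t)\ge\Phi(x_r;u_r)+\frac\lambda2\sum_{j\le\nu(r)}\E\|y_r-y_{r-2^j}\|^2\ge\Phi(x_r;u_r)+\frac\lambda2V_r,
\end{equation}
where we kept only the term $j=\nu(r)$. Combining \eqref{eq:xstep} and \eqref{eq:ustep} proves (ii).
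\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}

\begin{proof}
We show by induction that $\Psi_t\le0.8\epsilon$ and $e_t\le\epsilon$. Both hold at $t=0$. Suppose they hold up to $t<\tau$. Then Lemma \ref{lem:onestep}(ii) gives
\begin{equation}\label{eq:rec}
\Psi_{t+1}+\tfrac\lambda2V_{t+1}\le(1-\gamma_t)\Psi_t+0.8\gamma_t\epsilon.
\end{equation}
So $\Psi_{t+1}\le0.8\epsilon$. By Lemma \ref{lem:onestep}(i), $0.99e_{t+1}\le0.805\epsilon$, which completes the induction.

Lemma \ref{lem:onestep}(i) also gives $\Psi_t\ge-0.005\epsilon$ for all $t$. Summing \eqref{eq:rec},
\[
\frac\lambda2\sum_{t=1}^\tau V_t\le\Psi_0-\Psi_\tau+0.805\epsilon\sum_{t<\tau}\gamma_t\le\epsilon(1+\gamma T).
\]
Finally, $2/\lambda=400JL_g$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}}

\begin{proof}
Let $p,p'$ be within $3D$ of $x_0$. Let $a$ be the tangent plane of a convex function at $p$ minus its tangent plane at $p'$. Then $a(p)\ge0\ge a(p')$, so $a$ vanishes somewhere on the segment $[p,p']$. Hence $|a(x_0)|\le3D\|\nabla a\|$, and
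\begin{equation}\label{eq:tangent}
\|a\|_\circ\le4D\|\nabla a\|.
\end{equation}
By Lemma \ref{lem:points}(ii) and $\|x_t-x_{t^-}\|\le2^{\nu(t)}\gamma D$,
\[
\|\zeta_t\|_\circ\le4D\|y_t-y_{t^-}\|\le2^{\nu(t)}\epsilon/25.
\]
The computed points are within $\alpha/(8L_gD)\le D$ of the exact ones. So \eqref{eq:tangent} also gives $\|\tilde\zeta_t-\zeta_t\|_\circ\le\alpha$. Thus the bound $b$ in Algorithm \ref{alg:cut} is valid, and
\[
\E\|\tilde\zeta_t\|_\circ^2\le32D^2V_t+2\alpha^2.
\]
In the stochastic setting, \eqref{eq:svrg} bounds the variance of $\nabla\tg(x_0,\xi)$ by $2\sigma_g^2+2L_g\epsilon$. This is the bound used at $t=0$.

The function $\tilde\zeta_t(\cdot)$ is determined before the samples of time $t$ are drawn. Proposition \ref{prop:mean} therefore applies conditionally on the past. With probability at least $1-(T+1)\delta'$, all its conclusions hold. We work on this event.

(i) Every affine $a$ satisfies $|a|\le\sqrt2\|a\|_\circ$ on $\Z$. The chain from $t$ to $0$ has at most $J$ links, and each has $\|\hat\zeta-\E\zeta\|_\circ\le2\alpha$. The total error on $\Z$ is at most $K/2+2\sqrt2J\alpha\le K$. For $s\in\Xg$ we have $\ell_t(s)\le g^*\le g(x_0)$, so $\hat\ell_t(s)\le K$.

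(ii) By (i), $\ell_t(s_t)\le g(x_0)+3K\le g^*+0.65\epsilon$. So Lemma \ref{lem:energy} applies. At most $T/2^j$ indices $t\le T$ have $\nu(t)=j$, which gives $\sum_t2^{\nu(t)}\le JT$. With $\iota=\log(4/\delta')$, the number of samples drawn at times $t\ge1$ is
\[
\bO\Big(\iota\sum_t\Big(J2^{\nu(t)}+\frac{J^2D^2V_t}{\epsilon^2}\Big)\Big)=\bO\Big(\iota J^2T+\iota J^3\frac{L_gD^2}{\epsilon}(1+\gamma T)\Big)=\bO(\iota J^3T).
\]
The last step uses \eqref{eq:params} and $\gamma T\ge1$. Each sample costs $\bO(J^2)$ queries by Lemma \ref{lem:points}(iii). The cut at $t=0$ costs $\bO(\iota(B_g+L_gD^2/\epsilon))=\bO(\iota(B_g+T))$ queries.
\end{proof}

\subsection{The three subroutines}

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-\delta/2$, one can find $x_0\in\Z$ with $g(x_0)-g^*\le\epsilon_g/2$, using $\tO(B_g+L_gD^2/\epsilon_g)$ queries and $\bO(L_gD^2/\epsilon_g)$ LMO calls.
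\end{lemma}

\begin{proof}
Take any $z\in\Z$ and estimate $\nabla g(z)$ within $L_gD/2$. In the stochastic setting the variance at $z$ is at most $2\sigma_g^2+2L_g^2D^2$, so in both settings this costs $\tO(B_g)$ queries. Let $x$ be the LMO output for the estimate. Then
\[
g(x)\le g(z)+\ip{\nabla g(z)}{x-z}+\tfrac12L_gD^2\le g(z)+\ip{\nabla g(z)}{x_g^*-z}+L_gD^2\le g^*+L_gD^2.
\]
Now make one run for each $\epsilon=2L_gD^2,L_gD^2,L_gD^2/2,\dots$ that exceeds $\epsilon_g$. Each run starts at the previous output and uses $T=\lceil2/\gamma\rceil$, $\gamma_t=\gamma$ and $s_t\in\argmin_\Z\hat\ell_t$.

Suppose a run starts with $e_0\le\epsilon/2$. On the event of Lemma \ref{lem:cut}, $\hat\ell_t(s_t)\le K$ and $\ell_t(s_t)\le\ell_t(x_g^*)+2K\le g^*+\epsilon/10$. Lemmas \ref{lem:energy} and \ref{lem:onestep}(ii) give
\[
\Psi_T\le(1-\gamma)^T\epsilon/2+3\epsilon/20\le0.22\epsilon.
\]
Lemma \ref{lem:onestep}(i) then gives $e_T\le\epsilon/4$, which is the starting condition of the next run. The last run has $\epsilon\le2\epsilon_g$. There are logarithmically many runs, and their horizons sum to $\bO(L_gD^2/\epsilon_g)$. A union bound finishes the proof.
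\end{proof}

\begin{lemma}[Upper-level estimator]\label{lem:spider}
With probability at least $1-Tq\delta'$, one can maintain $\|v-\nabla f(z)\|\le\epsilon_f/(8D)$ throughout Algorithm \ref{alg:main}, using $\tO(B_f+\sqrt{B_f}\,\bar\Delta L_fD^2/\epsilon_f^2)$ queries.
\end{lemma}

\begin{proof}
Number the inner steps consecutively. Call every $\lfloor\eta_0/\eta\rfloor$-th point a checkpoint, starting with $x_0$. We update $v$ only at checkpoints. Every point is within $\eta_0D$ of the preceding checkpoint, so each sample gradient differs between the two by at most $\epsilon_f/(16D)$. The number of checkpoints is
\[
M\le1+2Tq\eta/\eta_0\le1+4\gamma T/\eta_0=\tO(\bar\Delta L_fD^2/\epsilon_f^2).
\]
Let $m=\lceil\sqrt{B_f}\rceil$, $\iota=\log(4/\delta')$ and $S=\lceil32m\iota\rceil$. At every $m$-th checkpoint, starting with the first, estimate $\nabla f$ afresh within $\epsilon_f/(32D)$. This costs $\tO(B_f)$ queries. At each other checkpoint, add to $v$ the average of $S$ fresh sample-gradient differences from the preceding checkpoint.

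The error added since the last restart is a sum of at most $mS$ martingale differences, each of norm at most $\epsilon_f/(8DS)$. By Proposition \ref{prop:pinelis}, with probability at least $1-\delta'$ it is at most
\[
\frac{\epsilon_f}{8DS}\sqrt{2mS\iota}\le\frac{\epsilon_f}{32D}.
\]
The three errors sum to $\epsilon_f/(8D)$, and there are at most $Tq$ checkpoints for the union bound. The cost is $\tO((1+M/m)B_f+Mm)=\tO(B_f+M\sqrt{B_f})$.
\end{proof}

\begin{lemma}[Subproblem]\label{lem:lmo}
Let $a,b$ be affine, and let $R\ge1$ satisfy $\max_\Z a-\min_\Z a\le R$ and $-R\le\min_\Z b\le0$. Put $a^*=\min\{a(s):s\in\Z,\ b(s)\le0\}$. Then $\bO(\log(2R))$ LMO calls find $s\in\Z$ with $b(s)\le1$ and $a(s)\le a^*+1$.
\end{lemma}

\begin{proof}
For $u\in[0,R]$, let $s_u$ minimize $a+ub$ on $\Z$. Then $a(s_u)+ub(s_u)\le a^*$. In particular $b(s_R)\le1$. If $b(s_0)\le0$, return $s_0$. If $b(s_R)\ge0$, return $s_R$.

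Otherwise, bisect to find $u<u'\le u+1/R$ with $b(s_u)>0\ge b(s_{u'})$. The function $a+ub$ is at most $a^*$ at $s_u$, and at most $a^*+(u'-u)R\le a^*+1$ at $s_{u'}$. Return the point of the segment $[s_u,s_{u'}]$ where $b=0$.
\end{proof}

\section{Proof of Theorems \ref{thm:stoch} and \ref{thm:fs}}

\begin{proof}
Take $\delta'=\delta/(6Tq)$. With probability at least $1-\delta$, the conclusions of Lemmas \ref{lem:init}, \ref{lem:cut} and \ref{lem:spider} all hold. We work on this event. Off it, the algorithm may be aborted when a subroutine fails or the stated budget is exceeded.

\textbf{Subproblem.} Apply Lemma \ref{lem:lmo} with $a=4\ip v\cdot/\epsilon_f$ and $b=\hat\ell_t/K-1$. Its conclusion is exactly \eqref{eq:sub}. We check its hypotheses.

By smoothness, $\ip{\nabla f(z)}\cdot$ varies by at most $\Delta+L_fD^2$ on $\Z$. Lemma \ref{lem:cut}(i) gives $\min_\Z b\le0$. The contact points are within $3D$ of every point of $\Z$, so $\ell_t\ge g^*-\frac92L_gD^2$ on $\Z$. Hence we may take
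\[
R=5(\Delta+L_fD^2)/\epsilon_f+102L_gD^2/\epsilon_g.
\]

\textbf{Lower level.} After $i$ inner updates in iteration $t$, with $1\le i\le q$, we have $z=(1-\gamma_t)x_t+\gamma_ts_t$. Here $\gamma_t=1-(1-\eta)^i\le\gamma$, and $s_t$ is a convex combination of solutions of \eqref{eq:sub}. Thus $\hat\ell_t(s_t)\le2K$. The returned point $\hat x$ is therefore the last term of a sequence covered by Lemma \ref{lem:cut}(ii). Lemma \ref{lem:energy} gives $g(\hat x)-g^*\le\epsilon_g$.

\textbf{Upper level.} Since $\Xg\subseteq\hat{\mathcal X}_t$, the accuracy of $v$ and \eqref{eq:sub} give
\begin{equation}\label{eq:gap}
\G(z)\le\ip v{z-s}+3\epsilon_f/8.
\end{equation}
If the stopping test succeeds, then $\G(z)\le7\epsilon_f/8$, as required.

Suppose that it never succeeds. By smoothness and $\eta\le\eta_0$, each inner update $z\to z^+$ satisfies
\begin{equation}\label{eq:desc}
f(z^+)\le f(z)-\eta\big(\ip v{z-s}-5\epsilon_f/32\big)\le f(z)-\eta\epsilon_f/3.
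\end{equation}
Because $q\eta\ge\gamma$, the last $T_2$ iterations lower $f$ by at least $T_2\gamma\epsilon_f/3\ge4\bar\Delta$. This is impossible if $\bar\Delta=\Delta$, so $\bar\Delta=L_fD^2$.

Smoothness gives $|\ip{\nabla f(z)}{z-s'}-f(z)+f(s')|\le L_fD^2/2$ for all $s'\in\Z$. Maximizing over $s'\in\Xg$,
\begin{equation}\label{eq:twosided}
|\G(z)-(f(z)-f^*)|\le L_fD^2/2.
\end{equation}
Combine \eqref{eq:gap}, \eqref{eq:twosided}, the first inequality in \eqref{eq:desc} and $\epsilon_f\le L_fD^2$. We obtain
\[
f(z^+)-f^*-2L_fD^2\le(1-\eta)\big(f(z)-f^*-2L_fD^2\big).
\]
Hence $f(x_{T_1})-f^*\le2L_fD^2+(1-\gamma)^{T_1}\Delta\le3L_fD^2$. The last $T_2$ iterations then give $f(x_T)\le f^*-L_fD^2$. By \eqref{eq:twosided}, $\G(x_T)<0$. So the output is $(\epsilon_f,\epsilon_g)$-optimal in this case too.

\textbf{Cost.} We have
\[
T=\tO\Big(\frac{\bar\Delta L_gD^2}{\epsilon_f\epsilon_g}\Big),\qquad Tq\le T+\frac{2\gamma T}{\eta_0}=T+\tO\Big(\frac{\bar\Delta L_fD^2}{\epsilon_f^2}\Big).
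\]
Lemmas \ref{lem:cut} and \ref{lem:init} give $\tO(B_g+T)$ lower-level queries. Lemma \ref{lem:spider} gives the upper-level count. There are $\tO(Tq)$ LMO calls. Substituting $B_f$ and $B_g$ in each setting proves both theorems.
\end{proof}

\section{Proof of Theorems \ref{thm:lb} and \ref{thm:fslb}}

It suffices to prove each term of the bounds separately.

\subsection{The single-level terms}

These terms are classical \cite{NY}. Take $\Z=[0,D]$, $f=0$ and $g(x)=\pm3\epsilon_gx/D$. An $\epsilon_g$-optimal point determines the sign.

In the stochastic setting, let $\tg(x,\xi)=\xi x$ with $\xi\sim\mathcal N(\pm3\epsilon_g/D,\sigma_g^2)$. The Kullback-Leibler divergence per sample is $18\epsilon_g^2/(\sigma_gD)^2$. By Pinsker's inequality, $\Omega(\sigma_g^2D^2/\epsilon_g^2)$ samples are needed.

In the finite-sum setting, let one uniformly chosen component equal $\pm3n_g\epsilon_gx/D$, and let the others vanish. With $Q_g$ queries the success probability is at most $1/2+Q_g/(2n_g)$. Hence $Q_g\ge n_g/3$.

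\subsection{The hard instance}

We fix integers $H,m\ge1$ below, and $N$ will be large. The variables are $c\in\R^{HN}$ and $w\in\R^{2HN}$, and we set $x=\frac D2(c/\sqrt H,w)$. Let $\Z$ correspond to $\mathcal C\times\mathcal W$, where
\[
\mathcal C=\{c\in[0,1]^{HN}:\|c\|_1\le H\},\qquad\mathcal W=\{w\ge0:\|w\|_1\le1\}.
\]
These sets have squared diameters at most $2H$ and $2$, so $\Z$ has diameter at most $D$. The gap $\G$ is unchanged by this linear change of variables.

Split $c$ into $H$ blocks and $w$ into $2H$ blocks, each of size $N$. Choose one hidden coordinate in each block, uniformly and independently. Denote the values of the hidden coordinates by $c_1,\dots,c_H$ in $c$, and by $a_1,b_1,\dots,a_H,b_H$ in $w$. Also choose independent uniform labels $\pi_1,\dots,\pi_H\in\{1,\dots,m\}$.

The idea is as follows. The upper level pulls on $a_k$, and the lower level ties $a_k$ to $b_k$. Only samples with label $\pi_k$ reveal the position of $b_k$. Raising $b_k$ makes the upper level pull on $c_k$, and raising $c_k$ passes the pull to $a_{k+1}$.

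\medskip\noindent\textbf{Upper level.} Let $\psi(u)=[2u-1]_+^2$, $\phi(u)=[u-\frac18]_+^2$ and $\mu=1/20000$. With the conventions $c_0=1$ and $c_{H+1}=0$, set
\[
F=\sum_{k=1}^H\Big[(\psi(c_{k-1})-\psi(c_k))a_k+2\psi(c_k)+c_k\psi(c_{k+1})+\tfrac1{50}c_k\phi(b_k)\Big],\qquad f=-\frac{4\epsilon_f}\mu F.
\]
On $\mathcal C\times\mathcal W$, each summand lies in $[-1,5]$ and has an $\bO(1)$-Lipschitz gradient. Each variable occurs in at most three summands, so $\nabla F$ is $\bO(1)$-Lipschitz. As a function of $x$, $f$ therefore has range $\bO(H\epsilon_f)$ and an $\bO(H\epsilon_f/D^2)$-Lipschitz gradient. Assumption \ref{as:f} holds with $\tf=f$ if $H=\lfloor\kappa_1\bar\Delta/\epsilon_f\rfloor$ for a small absolute constant $\kappa_1$.

\medskip\noindent\textbf{Lower level.} For $1\le i\le m$, set
\[
P_i(w)=\sum_{k:\pi_k=i}\phi(a_k-b_k),\qquad r(w)=8[\|w\|-1]_+^2-1,\qquad G_i=r+\omega(P_i-r).
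\]
Here $\omega(u)$ equals $0$ for $u\le-1$, $(u+1)^2/4$ for $|u|\le1$, and $u$ for $u\ge1$. The function $r$ makes distant queries uninformative. We record four properties.
\begin{itemize}
\item $G_i$ is convex. Indeed, $P_i$ and $r$ are convex, and $(u,v)\mapsto v+\omega(u-v)$ is convex and nondecreasing in both arguments.
\item $G_i=P_i$ for $\|w\|\le1$, where $r=-1$. This includes $\mathcal W$.
\item $G_i=r$ for $\|w\|\ge3$, because there $P_i\le2\|w\|^2\le r-1$.
\item $\nabla G_i$ is $C$-Lipschitz for an absolute constant $C$. Indeed, $\nabla P_i$, $\nabla r$ and $\omega'$ are $\bO(1)$-Lipschitz, and $\nabla P_i$, $\nabla r$ are $\bO(1)$ on the ball $\|w\|\le3$.
\end{itemize}

Given $n\ge m$ components, split them into $m$ fixed groups, each of size at least $n/(2m)$. Every component in group $i$ equals $\frac{L_gD^2}{4C}G_i$. As a function of $x$, it is convex with $L_g$-Lipschitz gradient. We have $g^*=0$, and
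\[
\Xg\ \text{corresponds to}\ \mathcal C\times\{w\in\mathcal W:a_k-b_k\le\tfrac18\text{ for all }k\}.
\]
All component gradients vanish on $\Xg$, so Assumption \ref{as:g} holds for every $\sigma_g\ge0$.

On $\Z$ we have $g\ge\frac{L_gD^2}{8Cm}\max_k\phi(a_k-b_k)$. Take $m=\min\{n,\lfloor\kappa_2L_gD^2/\epsilon_g\rfloor\}$ with $\kappa_2=\mu^2/(2048C)$. Then
\begin{equation}\label{eq:near}
x\in\Z\ \text{and}\ g(x)\le\epsilon_g\quad\Longrightarrow\quad a_k-b_k\le\tfrac18+\tfrac\mu{16}\ \text{ for all }k.
\end{equation}
For $\kappa$ small enough, $H\ge1$ and $m\ge1$.

\begin{lemma}\label{lem:nostat}
No point of $\Z$ with $c_H\le1/2$ is $(\epsilon_f,\epsilon_g)$-optimal.
\end{lemma}

\begin{proof}
Assume that $g\le\epsilon_g$ at the point $(c,w)$. We find a lower-level solution $(c',w')$ with
\[
\ip{\nabla F(c,w)}{(c',w')-(c,w)}\ge\mu/2.
\]
This gives $\G\ge2\epsilon_f$. On $\mathcal C\times\mathcal W$,
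\[
\partial_{c_k}F\ge\psi'(c_k)+\psi(c_{k+1})+\tfrac1{50}\phi(b_k),\qquad\partial_{a_k}F=\psi(c_{k-1})-\psi(c_k),\qquad0\le\partial_{b_k}F\le\tfrac1{25}.
\]
All other partial derivatives vanish. Let $c'\in\mathcal C$ be the indicator of the hidden coordinates of $c$. Its contribution is
\[
\Gamma=\sum_k(1-c_k)\,\partial_{c_k}F,
\]
a sum of nonnegative terms.

\emph{Case $\Gamma\ge\mu$.} A violated constraint has $a_k>1/8$, so fewer than $8$ constraints are violated. By \eqref{eq:near}, we can repair each by lowering $a_k$ by at most $\mu/16$. Let $w'$ be the result. Since $|\partial_{a_k}F|\le1$, this loses at most $\mu/2$.

\emph{Case $\Gamma<\mu$.} Call $k$ high if $c_k>3/4$, and low otherwise. The index $0$ is high and $H$ is low.

If $k\ge1$ is high, then $\psi'(c_k)\ge2$. So $1-c_k<\mu/2$ and $\psi(c_k)\ge1-2\mu$. If $k$ is low, then $\partial_{c_k}F<4\mu$. This gives
\[
\psi(c_k)\le\mu^2,\qquad\psi(c_{k+1})<4\mu,\qquad\phi(b_k)<0.01.
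\]
The second inequality shows that a low index is never followed by a high one.

Let $k$ be the first low index. Then $\partial_{a_k}F\ge1-3\mu$, and $|\partial_{a_j}F|\le2\mu$ for $j\ne k$. Also $b_k<0.225$, so \eqref{eq:near} gives $a_k\le3/8$. Take $w'$ with $a_k'=b_k'=1/2$ and all other coordinates zero. Every partial derivative in $w$ other than $\partial_{a_k}F$ is at most $1/25$, and $\|w\|_1\le1$. Thus
\[
\ip{\nabla_wF}{w'-w}\ge\frac{1-3\mu}8-\frac1{25}>\mu.\qedhere
\]
\end{proof}

\subsection{The number of queries}

We show that $Q_g>Hm/16$. Suppose instead that $Q_g\le Hm/16$. Fix the random seed of the algorithm, and treat its output as one more upper-level query.

\emph{An ideal game.} The game has a level $k$, which starts at $0$. At level $k$, the algorithm is told the positions of $a_j$ for $j\le\min\{k+1,H\}$. It is also told the positions of $b_j,c_j$ and the labels $\pi_j$ for $j\le k$. If $k<H$, a lower-level query to group $\pi_{k+1}$ raises the level by one before it is answered.

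With $k$ the current level, queries are answered from truncated functions. In $F$ we replace $\psi(c_j)$ and $\phi(b_j)$ by zero for $j>k$. In $P_i$ we omit the terms with index greater than $k$. These functions depend only on disclosed data.

\emph{The ideal game agrees with the real one.} Call an upper-level query \emph{lucky} if some hidden coordinate that is undisclosed before the query exceeds $1/16$. Call a lower-level query lucky if $\|w\|\le3$ and some such coordinate of $w$ exceeds $1/16$ in absolute value.

A query that is not lucky has the same answer in both games. For $F$, this holds because $\psi$, $\phi$ and their derivatives vanish on $[0,1/16]$. For a lower-level query with $\|w\|>3$, both answers come from $r$. For any other lower-level query made at level $k$, the terms with $j\ge k+2$ have $a_j-b_j\le1/8$, so their values and gradients vanish. The term $k+1$ is present only in group $\pi_{k+1}$, and in that case the ideal answer includes it.

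In the ideal game, each undisclosed position is uniform in its block given the transcript. A point of $\mathcal C$ has at most $16H$ coordinates above $1/16$. A vector with $\|w\|\le3$ has at most $48^2$ coordinates above $1/16$ in absolute value. So the probability that some query is lucky is at most
\[
(Q_f+Q_g+1)\cdot3H\cdot\frac{16H+48^2}N.
\]
Choose $N$ so that this is at most $1/8$.

\emph{The level rises slowly.} When level $k<H$ is entered, $\pi_{k+1}$ is uniform given the transcript. Until its group is queried, the answers do not depend on it. Call the level \emph{fast} if it is entered and then left within $m/8$ lower-level queries. Each level is fast with probability at most $1/8$.

By Markov's inequality, the probability that at least $H/2$ levels are fast is at most $1/4$. If fewer are fast, reaching level $H$ takes more than $Hm/16$ queries. So level $H$ is reached with probability at most $1/4$.

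\emph{Conclusion.} With probability at least $5/8$, no query is lucky and level $H$ is not reached. The output then has $c_H\le1/16$, and it fails by Lemma \ref{lem:nostat}. Averaging over the seed, there is a fixed instance with success probability at most $3/8<2/3$. This contradiction gives
\[
Q_g>\frac{Hm}{16}=\Omega\Big(\frac{\bar\Delta}{\epsilon_f}\min\Big\{n,\frac{L_gD^2}{\epsilon_g}\Big\}\Big).
\]
Taking $n=n_g$ proves Theorem \ref{thm:fslb}. For Theorem \ref{thm:lb}, take $n\ge L_gD^2/\epsilon_g$ and let $\xi$ be a uniform component. An algorithm that chooses its components can simulate one that samples them, so the same bound applies. \qed

\section{Concentration inequalities}

The next estimators are standard. Part (i) is the median-of-means method of \cite{NY}.

\begin{proposition}\label{prop:mean}
Let $\zeta$ be a random vector in a Euclidean space. Let $\alpha>0$, $\delta'\in(0,1)$ and $\iota=\log(4/\delta')$. In each case below there is a procedure that, with probability at least $1-\delta'$, estimates $\E\zeta$ within $\alpha$ and uses the stated number of independent copies.
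\begin{enumerate}
\item[(i)] If a bound $\bar v\ge\E\|\zeta-\E\zeta\|^2$ is known: $\bO((1+\bar v/\alpha^2)\iota)$ copies.
\item[(ii)] If only an almost sure bound $b\ge\|\zeta\|$ is known: $\bO((1+b/\alpha+\E\|\zeta\|^2/\alpha^2)\iota)$ copies.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The mean of $1+\lceil36\bar v/\alpha^2\rceil$ copies is within $\alpha/3$ of $\E\zeta$ with probability at least $3/4$. Take $\bO(\iota)$ such means. By Hoeffding's inequality, more than half are this accurate with probability at least $1-\delta'/2$. In that case some mean is within $2\alpha/3$ of more than half of the means, and any such mean is within $\alpha$ of $\E\zeta$.

(ii) Let $v=\E\|\zeta\|^2$, and let $\hat v$ be its empirical estimate from $k=\lceil2b\iota/\alpha\rceil$ copies. The variable $\|\zeta\|^2$ lies in $[0,b^2]$ and has variance at most $b^2v$. By Bernstein's inequality, with probability at least $1-\delta'/2$,
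\[
|\hat v-v|\le\sqrt{2b^2v\iota/k}+b^2\iota/k\le v/2+b\alpha.
\]
Then $\bar v=2\hat v+2b\alpha$ satisfies $v\le\bar v\le3v+4b\alpha$. Apply the procedure of (i) with this $\bar v$ and fresh copies.
\end{proof}

\begin{proposition}[{\cite[Theorem 3.5]{Pin}}]\label{prop:pinelis}
Let $\zeta_1,\dots,\zeta_k$ be martingale differences in a Hilbert space with $\|\zeta_i\|\le b$ almost surely. With probability at least $1-\delta'$,
\[
\Big\|\sum_{i=1}^k\zeta_i\Big\|\le b\sqrt{2k\log(2/\delta')}.
\]
\end{proposition}

\end{document}
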